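# Bayesian posterior approximation from scores alone: the optimal MMD rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Many particle methods for Bayesian inference see the posterior only through its score, the gradient of the log density. The MMD-FW algorithm of Futami, Cui, Sato and Sugiyama uses this information to reduce the maximum mean discrepancy (MMD). We ask how small any method can make the MMD with $N$ score evaluations. For a score of smoothness $\alpha$ on $\mathbb R^d$ and any bounded, continuous, nonconstant kernel, the optimal deterministic error is of order $N^{-\min\{\alpha,(\alpha+1)/d\}}$. At the threshold $\alpha=1/(d-1)$ there is an extra factor of exactly $(\log N)^{\alpha+1}$. Randomization gains exactly $N^{-1/2}$ in every case. Scores are therefore as informative as density values if and only if $\alpha(d-1)>1$. The optimal method evaluates the score along a tree. Evaluating it at well-separated particles, or even at exact posterior draws, is polynomially worse whenever $d\ge2$.

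## 1 Introduction

A Bayesian posterior is usually known only up to a constant, $p\propto e^{U}$, and predictions require integrals $Z_{g,p}=\int g\,p$. Particle methods replace $p$ by a discrete measure $\hat p=\sum_iw_i\delta_{x_i}$. Several of them avoid the unknown constant by using only the score $s=\nabla U$. Examples are Stein variational gradient descent (SVGD) [2], Stein points [3] and control functionals [4, 5].

Futami et al. [1] proposed MMD-FW, which has the same access to $p$ but a different objective. It aims at the MMD of a fixed kernel, whereas a Stein discrepancy changes with the target. Their error bound decays exponentially for finite-dimensional kernels. It depends, however, on accuracy parameters that describe how well the scores seen so far stand in for the unknown mean embedding.

This raises a question: *how accurately do $N$ scores determine the mean embedding, and where should they be evaluated?* Scores give local information, while the embedding depends on the relative masses of distant regions. Such masses are obtained by integrating the score over long distances, and errors accumulate along the way.

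This paper makes three contributions.

1. We give a nonadaptive method that evaluates the score along a tree and then runs the Frank–Wolfe (FW) algorithm. For $d\ge2$ it replaces the exponent $\alpha/d$ of earlier score-based quadrature [4, 5] by the larger exponent $\min\{\alpha,(\alpha+1)/d\}$.
2. We prove matching lower bounds for all adaptive algorithms, deterministic or randomized, including the logarithmic factor at the threshold.
3. We show that the exponent $\alpha/d$ cannot be improved with separated or independent evaluation points.

## 2 Preliminary

### 2.1 Maximum mean discrepancy

Let $k$ be a continuous, nonconstant reproducing kernel on $\mathbb R^d$ with $k(x,x)\le1$. Its Hilbert space $\mathcal H$ may have finite or infinite dimension. With $\mu_p=\int k(\cdot,x)p(x)\,dx$, put
$$\mathrm{MMD}(\hat p,p)=\|\mu_{\hat p}-\mu_p\|_{\mathcal H}=\sup_{\|g\|_{\mathcal H}\le1}|Z_{g,\hat p}-Z_{g,p}|.$$

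### 2.2 Posterior classes

Fix $\alpha>0$, and write $m=\lfloor\alpha\rfloor$ and $r=\alpha+1$. Let $[s]_{\alpha,D}$ be the least $A$ such that, on every axis-parallel cube in $D$ of any side $\ell$, the field $s$ is uniformly within $A\ell^\alpha$ of a polynomial map of degree at most $m$. This is the Hölder–Zygmund scale, which is Hölder smoothness when $\alpha$ is not an integer.

Fix $L\ge4d$. The class $\mathcal P_\alpha$ consists of the densities $p\propto e^U$ with $U\in C^1$, $U(0)=0$ and
$$U(x)\le L-|x|/L,\qquad \sup_{[-R,R]^d}|s|+[s]_{\alpha,[-R,R]^d}\le LR^L\quad(R\ge1).$$
These densities may be multimodal.

We also consider the usual log-concave class $\mathcal L\subset\mathcal P_1$. Its members have a Lipschitz score, with $s(0)=0$ and $\frac12I\preceq-\nabla s\preceq2I$ almost everywhere.

### 2.3 Score-based algorithms

An algorithm evaluates $s$ at no more than $N$ points and returns a weighted particle set. Each point may depend measurably on earlier answers and on a random seed. Only score evaluations are counted, and the particles need not be the evaluation points. The *error* on a class is
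$$\sup_p\big(\mathbb E\,\mathrm{MMD}(\hat p,p)^2\big)^{1/2}.$$

Throughout, $N$ is sufficiently large. Positive constants $c,C$ may change from line to line and depend on $d,\alpha,L,k$.

## 3 Proposed methods

### 3.1 Tree integration followed by the FW algorithm (Tree-FW)

We recover $U$ by line integrals from the origin. Routes to nearby points share most of their length, so the shared parts can be integrated very accurately at little cost.

Fix a cube $D=z+[0,1]^d$, $z\in\mathbb Z^d$, and a budget $n$. Take its dyadic subcubes of side $2^{-j}$ for the levels $0\le j\le J=\lfloor d^{-1}\log_2n\rfloor$. Those of level $J$ are *leaves*. Join the center of $D$ to the origin, and join the center of every other subcube to that of its parent. Cut the edge leading to each subcube of level $j$ into
$$b_j=\Big\lceil\frac n\Sigma\,2^{-j}\,(2^{-jd})^{1/r}\Big\rceil\quad\text{equal pieces, where}\quad\Sigma=\sum_{j=0}^J2^{j(d-1-d/r)}.\tag{1}$$

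The *route* to $y\in D$ follows these pieces to the center of the leaf containing $y$, and then takes a final segment to $y$. For a segment from $a$ to $a'$, let $f(t)=s(a+t(a'-a))\cdot(a'-a)$. Then $U(y)=\sum_{\text{route}}\int_0^1f$.

Put $\Phi(y)=(1,k(\cdot,y))\in\mathbb R\oplus\mathcal H$, and fix an integer $q$ with $q\min\{\alpha,r/d\}>1/2$.

**Algorithm 1: estimate of $I_D=\int_D\Phi\,e^U$**

1. On each piece, let $\tilde f$ be the polynomial interpolant of $f$ at $m+1$ fixed nodes.
2. On each leaf, interpolate $s$ on a rescaled copy of a fixed tensor grid of $(m+1)^d$ nodes. Use this interpolant in place of $s$ to define $\tilde f$ on final segments.
3. Set $\tilde U(y)=\sum_{\text{route}}\int_0^1\tilde f$. The deterministic version returns $\hat I_D=\int_D\Phi\,e^{\tilde U}$.
4. The randomized version draws a uniform point $y_Q$ in each leaf $Q$. For each piece and each leaf, it also draws $q$ uniform times in $[0,1]$. All draws are independent.
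5. Let $\Delta_i(Q)$ be the sum of $f-\tilde f$ along the route to $y_Q$, with each segment evaluated at its $i$-th time. Return
$$\hat I_D=\int_D\Phi\,e^{\tilde U}+\sum_Q|Q|\,\Phi(y_Q)\,e^{\tilde U(y_Q)}\sum_{l=1}^q\frac{\Delta_1(Q)\cdots\Delta_l(Q)}{l!}.\tag{2}$$

**Algorithm 2: Tree-FW**

1. Tile $\Lambda=[-R,R]^d$, $R=\lceil C_0\log N\rceil$, by unit cubes. Here $C_0$ is a large constant.
2. Run Algorithm 1 on each $z+[0,1]^d$ with budget $n_z=\lfloor c_0N(1+|z|)^{-d-1}\rfloor$, where $c_0$ is a small constant.
3. Sum the results to get $(\hat I_0,\hat I_1)$, and set $\hat\mu=\hat I_1/\max\{\hat I_0,e^{-L\sqrt d}\}$.
4. Run $\lceil N^{2\alpha+1}\rceil$ FW steps on $\frac12\|\mu-\hat\mu\|^2$ over the closed convex hull of $\{k(\cdot,x):x\in\Lambda\}$. Return the particles and their weights.

Step 4 uses no scores, and its weights are nonnegative and sum to one. The output can be compressed to $\dim\mathcal H+1$ particles when $\mathcal H$ is finite dimensional, and to $O(\log^{2d}N)$ particles for a Gaussian kernel (Appendix A).

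### 3.2 Theoretical guarantee

Define
$$\varepsilon_N=\begin{cases}N^{-\alpha}&\text{if }\alpha(d-1)<1,\\[2pt]N^{-\alpha}(\log N)^{\alpha+1}&\text{if }\alpha(d-1)=1,\\[2pt]N^{-(\alpha+1)/d}&\text{if }\alpha(d-1)>1.\end{cases}$$

**Theorem 1 (Convergence).** *Tree-FW makes at most $N$ score evaluations, all nonadaptive. Its error on $\mathcal P_\alpha$ is at most $C\varepsilon_N$ in the deterministic version and $C\varepsilon_N/\sqrt N$ in the randomized version.*

Neither adaptivity nor a simpler kernel improves these rates.

**Theorem 2 (Optimality).** *On $\mathcal P_\alpha$, every deterministic algorithm has error at least $c\varepsilon_N$, and every randomized algorithm has error at least $c\varepsilon_N/\sqrt N$.*

The proof uses only one expectation $Z_{g,p}$, for an arbitrary nonconstant $g\in\mathcal H$. The next theorem shows that the evaluation points must be unevenly spaced to reach the optimal rate.

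**Theorem 3 (Scattered evaluation points).**

*(a) Fix $\sigma>0$. Suppose that distinct evaluation points are always at least $\sigma N^{-1/d}$ apart. Then the error on $\mathcal P_\alpha$ is at least $c_\sigma N^{-\alpha/d}$ for deterministic algorithms and $c_\sigma N^{-1/2-\alpha/d}$ for randomized algorithms.*

*(b) Any method whose input is $N$ independent exact draws from $p$, together with their scores, has error at least $cN^{-1/2-\alpha/d}$ on $\mathcal P_\alpha$.*

For Lipschitz scores, the threshold falls at dimension two.

**Corollary 4 (Log-concave posteriors).** *The optimal errors on $\mathcal L$ have the following orders.*

| Dimension | Deterministic | Randomized |
|---|---|---|
| $d=1$ | $N^{-1}$ | $N^{-3/2}$ |
| $d=2$ | $N^{-1}\log^2N$ | between $N^{-3/2}\log N$ and $N^{-3/2}\log^2N$ |
| $d\ge3$ | $N^{-2/d}$ | $N^{-1/2-2/d}$ |

All proofs are in the Appendix.

### 3.3 Discussion

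The threshold has a geometric meaning. By (1), the number of evaluations on an edge is proportional to its length times the power $1/r$ of the volume it serves. This is the cost of branched transport [9]. The total cost $\Sigma$ stays bounded exactly when $1/r>1-1/d$, that is, when $\alpha(d-1)<1$.

Below the threshold, the long edges consume the budget and the rate is one-dimensional. Above it, the leaves consume the budget, so supplying them with values of $U$ costs only a constant factor. At the threshold, all levels cost the same. The main work in Theorem 2 is to show that no arrangement of points can serve many levels at once.

The results concern score evaluations in fixed dimension. Constants may grow rapidly with $d$, and the integration and optimization of known functions are not charged. We make no claim about running time. The randomized entry for $d=2$ in Corollary 4 has a gap of one logarithm, although Theorems 1 and 2 match on the larger class $\mathcal P_1$.

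## 4 Related works

### 4.1 Relation to MMD-FW

Once the mode is known, the approximate gradient of [1] needs one score per particle, and its weights use no further information about $p$. MMD-FW therefore belongs to our model.

Corollary 4 rules out a bound $Ce^{-cN}$ with constants uniform over $\mathcal L$, even for a rank-two kernel such as $\cos(x_1-y_1)$. The constants in the exponential bound of [1] thus cannot be controlled uniformly over this class.

### 4.2 Relation to control functionals and Stein methods

The closest upper bounds are those of Oates et al. [4] and Barp et al. [5]. For a $C^\alpha$ score and suitable integrands on compact domains, [4] obtains $N^{-1/2-\alpha/d+\epsilon}$ from posterior samples, and [5] obtains $N^{-\alpha/d}$ from space-filling points. The optimality statement in [5] concerns integrands of limited smoothness. Here the integrands are known and may be analytic, and the uncertainty is about $p$.

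Theorem 3 shows that these two exponents are barriers for independent and for separated points. Theorem 1 passes both barriers for every $d\ge2$.

Guarantees for Stein points [3], SVGD [11] and debiased compression [12] are mainly in Stein discrepancies. They do not determine the optimal rate for a fixed kernel.

### 4.3 Relation to methods using density values

With function values, the classical integration rates at smoothness $r$ are $N^{-r/d}$ and $N^{-1/2-r/d}$ [6]. Holzmüller and Bach [7] study the corresponding problems for Gibbs densities on a cube.

The same two rates are optimal on $\mathcal P_\alpha$ if each evaluation also returns $U(x)$. For the upper bound, replace the edges by one value per leaf. For the lower bound, the bumps used in Appendix B.3 vanish at the evaluation points. Hence density values improve the rate exactly when $\alpha(d-1)\le1$.

### 4.4 Other related work

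On a single segment, interpolation with a sampled residual is Bakhvalov's idea [6]. Zhou, Sugiyama and Suzuki [8] use it to recover function increments from gradients when searching for stationary points. Products of independent estimates are familiar from the Poisson estimator [13]. The dyadic tree and the exponent $1-1/d$ come from branched transport [9].

Our lower bounds borrow the integration by parts of the van Trees inequality [14], the counting argument for compressed quadtrees [15], and path counting from first-passage percolation [16].

## 5 Conclusions

We determined how accurately $N$ scores can approximate a posterior in MMD. The rate does not depend on the kernel, changes form at smoothness $1/(d-1)$, and for $d\ge2$ cannot be reached with evenly separated evaluation points. The randomized logarithmic factor for Lipschitz scores in the plane remains open.

## Appendix A: Proof of Theorem 1

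Consider one cube $D$ with budget $n=n_z$, and let $B$ denote any quantity bounded by $C(1+|z|)^C$. Since $|z|\le C\log N$, we have $n\ge\sqrt N$ and $B\varepsilon_n\le1$ for large $N$.

**Cost.** There are $\sum_j2^{jd}b_j\le3n$ pieces and at most $n$ leaves. Algorithm 1 therefore makes at most $Cn$ evaluations. The total over all cubes is at most $N$ if $c_0$ is small.

**Deterministic error.** Put $\delta_j=2^{-j}/b_j$. The exponent in $\Sigma$ is $d-1-d/r=(\alpha(d-1)-1)/r$. Summing the geometric series in each of the three cases gives
$$2^{-jd}\delta_j^r\le(\Sigma/n)^r\le C\varepsilon_n/n.\tag{3}$$

A piece of level $j$ has length at most $B\delta_j$ and lies in a cube of that side. Interpolation at fixed nodes is bounded in the supremum norm and reproduces polynomials of degree $m$. Hence $|f-\tilde f|\le B\delta_j^r$ on the piece. In the same way, $|f-\tilde f|\le B2^{-Jr}\le B\varepsilon_n$ on a final segment.

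By (3),
$$\sum_jb_j\delta_j^r=\sum_j2^{jd}b_j\cdot2^{-jd}\delta_j^r\le C\varepsilon_n.$$
Consequently $\Delta=U-\tilde U$ and all $\Delta_i(Q)$ are bounded by $B\varepsilon_n\le1$ in absolute value. In particular $e^{\tilde U}\le Ce^{-|z|/L}$ on $D$, and the deterministic estimate satisfies
$$\|\hat I_D-I_D\|\le Be^{-|z|/L}\varepsilon_n.$$

**Randomized error.** Given $y_Q$, the variables $\Delta_1(Q),\dots,\Delta_q(Q)$ are independent with mean $\Delta(y_Q)$. Thus
$$\mathbb E\hat I_D=\int_D\Phi\,e^{\tilde U}\sum_{l=0}^q\frac{\Delta^l}{l!}.$$
The bias is at most $Be^{-|z|/L}\varepsilon_n^{q+1}\le Be^{-|z|/L}\varepsilon_n/\sqrt n$.

Now change one random draw.

- A time attached to a piece of level $j$ changes one of the $\Delta_i$ by at most $B\delta_j^r$, on leaves of total volume $2^{-jd}$.
- A draw attached to a leaf changes one summand of (2), whose norm is at most $Be^{-|z|/L}2^{-Jd}\varepsilon_n$.

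By (3), in both cases $\hat I_D$ changes by at most $Be^{-|z|/L}\varepsilon_n/n$. There are at most $Cn$ draws. The Efron–Stein inequality, summed over an orthonormal basis and combined with the bias bound, gives
$$\big(\mathbb E\|\hat I_D-I_D\|^2\big)^{1/2}\le Be^{-|z|/L}\varepsilon_n/\sqrt n.$$

**Summation.** We have $\varepsilon_n\le(N/n)^\alpha\varepsilon_N$ and $N/n\le B$. The exponential factor therefore makes the sum over $z$ converge. For large $C_0$, the integral of $e^U$ outside $\Lambda$ is at most $CN^{-\alpha-1}$. Also $\int e^U\ge e^{-L\sqrt d}$, because $|U|\le L\sqrt d$ on $[0,1]^d$.

Writing $(I_0,I_1)=\int\Phi\,e^U$, we obtain
$$\|\hat\mu-\mu_p\|\le e^{L\sqrt d}\big(|\hat I_0-I_0|+\|\hat I_1-I_1\|\big).$$
So $\hat\mu$ has the claimed accuracy.

**Particles.** On a set of diameter at most $2$, FW with steps $2/(t+2)$ minimizes $\frac12\|\mu-\hat\mu\|^2$ to within $8/(T+2)$ after $T$ steps [10]. The embedding of $p$ conditioned on $\Lambda$ is feasible and lies within $CN^{-\alpha-1}$ of $\mu_p$. Hence
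$$\mathrm{MMD}(\hat p,p)\le2\|\hat\mu-\mu_p\|+CN^{-\alpha-1}+4T^{-1/2}.$$
Taking $T=\lceil N^{2\alpha+1}\rceil$ proves the theorem. ∎

**Compression.** For finite-dimensional $\mathcal H$, apply Carathéodory's theorem. For a Gaussian kernel, rescale the bandwidth to one and write
$$k(x,y)=e^{-(|x|^2+|y|^2)/2}\sum_{i\ge0}\frac{(x\cdot y)^i}{i!}.$$
The terms with $i>\nu$ form a kernel whose diagonal is at most $e^{|x|^2}2^{-\nu}$. For $\nu=\lceil C\log^2N\rceil$ this is at most $N^{-2\alpha-2}$ on $\Lambda$. The remaining terms have rank at most $(\nu+1)^d$, and Carathéodory's theorem applies to them.

## Appendix B: Proof of Theorem 2

### B.1 Perturbations of a Gaussian

Let $p_0$ be the standard Gaussian. Fix a nonconstant $g\in\mathcal H$ of norm one, which is continuous with $|g|\le1$. For bounded $u$, put $p_u\propto p_0e^u$ and $G(u)=\int g\,p_u$. It suffices to bound the error of any estimate $\hat G$ of $G$.

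There are $\gamma>0$ and a closed ball, not containing the origin, on which $g\ge G(0)+2\gamma$. All perturbations will be supported in a fixed large cube $\Omega\supset[-1,2]^d$. We place $\Omega$ inside this ball by a translation and dilation. This changes only constants, so we work in the coordinates of $\Omega$.

Put $\|u\|_*=\|u\|_\infty+\|\nabla u\|_\infty+[\nabla u]_{\alpha,\mathbb R^d}$. For a small constant $\eta$, the bound $\|u\|_*\le\eta$ implies $p_u\in\mathcal P_\alpha$ and $|G(u)-G(0)|\le\gamma$. For such $u$, any bounded $f$, and any $F\ge0$ supported in $\Omega$, the derivative of $G$ in the direction $f$ satisfies
$$\partial_fG(u)=\int(g-G(u))\,f\,p_u\ \ge\ c\int F-2\|f-F\|_\infty.\tag{4}$$

A *block of level $j\ge0$* is a function $f\in C^{m+2}$ supported in $\Omega$ with
$$\|D^if\|_\infty\le C2^{j(i-r)}\qquad(1\le i\le m+2).$$

**Lemma 5.** *A sum $u$ of blocks of distinct levels satisfies $\|u\|_*\le C$.*

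*Proof.* The gradient is bounded by $C\sum_j2^{-j\alpha}$, which also bounds $u$ because $\Omega$ is bounded. On a cube of side $\ell$, approximate the gradient of the level-$j$ block by its Taylor polynomial of degree $m$ if $2^{-j}\ge\ell$, and by zero otherwise. Since $m+1>\alpha$, the total error is at most
$$C\sum_{2^{-j}\ge\ell}\ell^{m+1}2^{j(m+1-\alpha)}+C\sum_{2^{-j}<\ell}2^{-j\alpha}\le C\ell^\alpha.\qquad∎$$

### B.2 From invisible directions to lower bounds

A *dictionary* is an ordered list of nonzero functions $\phi_1,\dots,\phi_M$, supported in $\Omega$, such that $u_\xi=\sum_i\xi_i\phi_i$ satisfies $\|u_\xi\|_*\le\eta$ for all $\xi\in[-1,1]^M$. Its size $M$ may be much larger than $N$.

The *shadow* of $v\in\mathbb R^M$ is the set of indices $i$ such that $\operatorname{supp}\phi_i$ meets $\operatorname{supp}\phi_{i'}$ for some $i'\ge i$ with $v_{i'}\ne0$.

Call a point set $X$ *$\varepsilon$-blind* if some $v\in[-1,1]^M$ has the following properties, with constants independent of $X$ and $N$:

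1. $\nabla u_v=0$ on $X$.
2. $\partial_{u_v}G(u_\xi)\ge c\varepsilon$ for all $\xi\in[-1,1]^M$.
3. The shadow of $v$ has at most $CN$ elements.

**Lemma 6.** *Suppose that every evaluation set of an algorithm is $\varepsilon$-blind for one fixed dictionary. Its error on the targets $p_{u_\xi}$ is then at least $c\varepsilon$ if it is deterministic, and at least $c\varepsilon/\sqrt N$ if it is randomized.*

*Proof.* Run a deterministic algorithm on $p_0$, and take $v$ for its evaluation set. It receives the same answers on $p_{u_v}$, while $G(u_v)-G(0)\ge c\varepsilon$. This proves the first claim.

For the second, draw the $\xi_i$ independently with density proportional to $e^{-w}$ on $(-1,1)$, where $w(t)=1/(1-t^2)$. Put $W(\xi)=\sum_iw(\xi_i)$. The function $e^{-W}$, extended by zero, is smooth and compactly supported. Moreover $w''>0$, and $w''(\xi_1)$ has all moments. We may fix the seed of the algorithm and bound its mean squared error over $\xi$.

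*Integration by parts.* Let $\mathcal T$ be the transcript of evaluation points and answers. Given $\mathcal T$, the vector $\xi$ has density proportional to $e^{-W}$ on the affine space consistent with the answers. Indeed, given the earlier scalar answers, the next one is a fixed affine function of $\xi$, so the claim follows by induction and Fubini's theorem. The same description holds for partial transcripts.

Fix $\mathcal T$ and a corresponding $v$. By property 1, $v$ is parallel to this affine space. Write $G=G(u_\xi)$. Integration by parts along $v$ gives
$$c\varepsilon\le\mathbb E[\partial_vG\mid\mathcal T]=\mathbb E[(G-\hat G)\,\partial_vW\mid\mathcal T],\qquad\mathbb E[(\partial_vW)^2\mid\mathcal T]=\mathbb E[\partial_v^2W\mid\mathcal T].$$
Therefore
$$c\varepsilon\le\mathbb E[(G-\hat G)^2\mid\mathcal T]^{1/2}\Big(\sum_{i:\,v_i\ne0}\mathbb E[w''(\xi_i)\mid\mathcal T]\Big)^{1/2}.\tag{5}$$

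*Control of adaptivity.* We must show that the algorithm cannot steer towards coordinates where $w''$ is large. For each $n\le N$, list in increasing order the indices $i$ for which $x_n$ is the first evaluation point in $\operatorname{supp}\phi_i$. The first $n-1$ answers determine this list and do not involve its coefficients. Given those answers, the listed coefficients are therefore independent with their original law.

Let $\beta=\mathbb Ew''(\xi_1)$. Let $S_l$ be the sum of $w''(\xi_i)-\beta$ over the first $l$ entries of list $n$, and put $Y_n=\max_{l\ge0}(S_l-l)$. Since $Y_n\le\sum_{l\ge1}S_l^6/l^5$ and the conditional sixth moment of $S_l$ is at most $Cl^3$, we have $\mathbb EY_n\le C$.

All supports in list $n$ contain $x_n$. So the initial part of the list, up to its last index with $v_i\ne0$, lies in the shadow of $v$. The lists are disjoint, and a coefficient in no list keeps its original law given $\mathcal T$. By property 3, the sum in (5) is thus at most
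$$\Gamma=(\beta+1)CN+\sum_n\mathbb E[Y_n\mid\mathcal T].$$

This bound does not depend on the choice of $v$, and $\mathbb E\Gamma\le CN$. Insert it in (5), take expectations and apply Cauchy–Schwarz. This gives $c\varepsilon^2\le N\,\mathbb E(G-\hat G)^2$. ∎

Below, dictionaries and vectors $v$ are multiplied by small constants without comment.

### B.3 Away from the threshold

**The bound $N^{-r/d}$.** Place between $2N$ and $CN$ disjoint nonnegative smooth bumps in $[0,1]^d$, each of width of order $N^{-1/d}$ and height $N^{-r/d}$. Their combinations with bounded coefficients are blocks, so they form a dictionary. At least $N$ bumps miss any given $X$ with $|X|\le N$, and their sum has integral at least $cN^{-r/d}$. By (4), $X$ is $N^{-r/d}$-blind.

**The bound $N^{-\alpha}$.** Fix a smooth $\Theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$. A *plateau* of center $z$, width $\delta$ and radius $\rho\ge\delta$ is the function
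$$x\mapsto\delta^r\,\Theta\big((|x-z|-\rho)/\delta\big).$$
Its gradient is supported in the *shell* $\rho<|x-z|<\rho+\delta$. Plateaus in $[0,1]^d$ with a common width $\delta\asymp2^{-j}$, disjoint shells and bounded coefficients sum to a block of level $j$.

Take $2N$ plateaus around the center of $[0,1]^d$, with $\delta=1/(8N)$ and radii $1/4+i\delta$, $0\le i<2N$. At least $N$ shells miss $X$. The corresponding plateaus have total integral at least $cN\delta^r\ge cN^{-\alpha}$, so $X$ is $N^{-\alpha}$-blind.

Both dictionaries have $O(N)$ elements, so property 3 is automatic. Lemma 6 proves Theorem 2 when $\alpha(d-1)\ne1$.

### B.4 A wavelet dictionary

Take a compactly supported orthonormal tensor wavelet basis of class $C^{m+2}$ whose wavelets are orthogonal to polynomials of degree at most $m+1$ [17]. Normalize its elements as $2^{-jr}\psi(2^jx-\lambda)$, $j\ge0$, and count the scaling functions in level $0$.

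Keep the elements whose supports meet $[-1,2]^d$, up to some top level, and order them by level. They lie in $\Omega$ if that cube is large enough. Each level contributes a block, so by Lemma 5 they form a dictionary.

Suppose that $u$ is supported in $[-1,2]^d$ and $\|u\|_*\le C$. Integrating a polynomial approximation of $\nabla u$ along rays shows that, on a cube of side $\ell$, the function $u$ is within $C\ell^r$ of a polynomial of degree at most $m+1$. Hence all coefficients of $u$ in this normalization are bounded by $C$. We will use three facts.

- The series of $u$ converges uniformly together with its gradient.
- Any subseries with levels above $j$ is uniformly bounded by $C2^{-jr}$.
- A wavelet has coefficient zero if $u$ is constant on its support.

### B.5 At the threshold

Now $d\ge2$ and $\alpha(d-1)=1$, so $r=d\alpha$. Put $j_0=\lceil d^{-1}\log_2N\rceil$ and $j_1=\lfloor3j_0/2\rfloor$. We show that every $X$ with $|X|\le N$ is $\varepsilon_N$-blind.

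**Step 1: the levels share a budget of order $N$.** For $x\in X$, let $\kappa(x)$ be the least $j\ge j_0$ such that no point of $X$ lies at a distance in $(2^{-j},6\cdot2^{-j}]$ from $x$. Let $A_j=\{x\in X:\kappa(x)\ge j\}$. Let $a_j$ be the number of half-open dyadic cubes of side $2^{-j}$ that meet $A_j$. Clearly $a_j\le N$. We claim that
$$\sum_{j\ge j_0}a_j\le CN.\tag{6}$$

Choose nested sets $X_j\subset X_{j+1}\subset X$, $j\ge j_0-3$, where $X_j$ is maximal with pairwise distances greater than $2^{-j}$. If $j>j_0$ and $x\in A_j$, some $x'\in X$ satisfies $2\cdot2^{-j}<|x-x'|\le12\cdot2^{-j}$.

Pick points of $X_j$ within $2^{-j}$ of $x$ and of $x'$. They are distinct and at most $14\cdot2^{-j}$ apart, so they cannot both lie in $X_{j-4}$. Thus $x$ is within $13\cdot2^{-j}$ of $X_j\setminus X_{j-4}$. It follows that $a_j\le C|X_j\setminus X_{j-4}|$, and summing proves (6).

**Step 2: a contribution from many levels.** By (6), at least $c\log N$ levels $j\in[j_0,j_1]$ satisfy $a_j\le n$, where $n=CN/\log N$. Call these levels *good*.

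Fix a good level and put $\delta=2^{-j}$. Then $n\delta\to\infty$ and $n\delta^d\to0$, uniformly in $j$. For a constant $K$ chosen below, define $\ell$ by $\ell^{-1}=\lceil(Kn\delta)^\alpha\rceil$. We have
$$\ell^{1-d}\ge Kn\delta,\qquad\ell/\delta\asymp(n\delta^d)^{-\alpha}\to\infty.$$

Divide $[0,1]^d$ into cubes of side $\ell$. Around the center of each, place plateaus of width $\delta$ and radii $\ell/4+i\delta$, $0\le i<\lfloor\ell/(4\delta)\rfloor$. Their shells are disjoint, and there are at least $\ell^{1-d}/(8\delta)\ge Kn/8$ of them.

The closed $3\delta$-neighborhood of a cube of side $\delta$ meets at most $C_d$ shells, where $C_d$ depends only on $d$. Take $K=8(C_d+1)$. Then at least $n$ shells avoid the closed $3\delta$-neighborhood of $A_j$.

Let $F_j\ge0$ be the sum of their plateaus. It is a block of level $j$, and it is constant on $B(x,3\cdot2^{-j})$ for each $x\in A_j$. Moreover,
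$$\int F_j\ge cn\delta^r\ell^d\ge cn\delta^r(n\delta)^{-r}=cn^{-\alpha}.$$
The sum $F$ of the $F_j$ over the good levels therefore satisfies
$$\int F\ge c\log N\,(N/\log N)^{-\alpha}=c\varepsilon_N.\tag{7}$$

**Step 3: flattening at the remaining points.** Put $\rho_x=2^{-\kappa(x)}$. Go through $X$ in order of nondecreasing $\kappa$. Select a point as an *anchor* unless it lies within $\rho_y$ of an earlier anchor $y$. Every point of $X$ is then within $\rho_y$ of some anchor $y$. By the definition of $\kappa$, distinct anchors satisfy
$$|y-y'|>6\max\{\rho_y,\rho_{y'}\}.\tag{8}$$

Let $\chi_y$ be a rescaled fixed smooth cutoff, equal to $1$ on $B(y,2\rho_y)$ and supported in $B(y,3\rho_y)$. These supports are disjoint. For the good levels, define
$$u_j=F_j-\sum_{\text{anchors }y}\chi_y\,(F_j-F_j(y)),\qquad u=\sum_ju_j.$$

The term of $y$ vanishes if $\kappa(y)\ge j$. Otherwise $\rho_y>2^{-j}$, and $|F_j-F_j(y)|\le C\rho_y2^{-j\alpha}$ on the support of $\chi_y$. The Leibniz rule then bounds the $i$-th derivatives of this term by $C2^{j(i-r)}$ for $1\le i\le m+2$. So $u_j$ is again a block of level $j$.

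Thus $u$ is supported in $[-1,2]^d$, and
$$\|u\|_*\le C,\qquad\|u-F\|_\infty\le C2^{-j_0r}\le CN^{-\alpha}.\tag{9}$$

For an anchor $y$, put $\kappa'(y)=\min\{\kappa(y),j_1\}$. We claim that
$$u\text{ is constant on }B\big(y,2\cdot2^{-\kappa'(y)}\big).\tag{10}$$
For $\kappa(y)\le j_1$ this holds by construction. Otherwise $F$ is constant on that ball. The only nonzero cutoff terms belong to anchors with $\kappa<j_1$, and by (8) they miss the ball. This proves (10). In particular, $\nabla u=0$ on $X$.

**Step 4: reduction to $O(N)$ coefficients.** Expand $u$ in wavelets. Keep all terms of level at most $j_0$, and those of higher level whose support meets $X$. Call their sum $f$. Every discarded term has zero gradient on $X$, so $\nabla f=0$ on $X$. By (9) and B.4,
$$\|f-F\|_\infty\le CN^{-\alpha}=o(\varepsilon_N).$$
Together with (4) and (7), this gives properties 1 and 2.

Consider a nonzero kept term of level $j>j_0$. Its support contains a point within $\rho_y$ of an anchor $y$, but it is not contained in the ball in (10). Hence $j\le\kappa'(y)+\nu$ for a constant integer $\nu$. So $f$ lies in the span of the wavelet dictionary with top level $j_1+\nu$, which does not depend on $X$.

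Any element of level $i\le j$ whose support meets that of this term lies within $C2^{-i}$ of $y$, and $y\in A_{i-\nu}$. By (6), the size of the shadow is therefore at most
$$C2^{j_0d}+C\sum_{i>j_0}a_{i-\nu}\le CN.$$
This is property 3, and Lemma 6 completes the proof of Theorem 2. ∎

## Appendix C: Proof of Theorem 3

We keep the setting of Appendix B. Choose $h=2^{-j}\in(\frac12\tau N^{-1/d},\tau N^{-1/d}]$ for a small constant $\tau$. Let $X$ be the evaluation set and $E=\bigcup_{x\in X}\bar B(x,2h)$.

Define $\Psi(y)$ as the infimum, over polygonal paths from $y$ to the complement of $(0,1)^d$, of the length traveled outside $E$. This function is nonnegative, $1$-Lipschitz, supported in $[0,1]^d$, and constant on each ball of $E$.

**Claim.** *We have $\Psi\ge c$ on $[1/4,3/4]^d$. This always holds in case (a), and it holds with probability tending to one in case (b), uniformly over the targets $p_u$ with $\|u\|_*\le\eta$.*

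Put $K=7+4\sqrt d$ and $l=\lfloor1/(4Kh)\rfloor$. Given a path starting at $y_0\in[1/4,3/4]^d$, let $y_{i+1}$ be its last point in $\bar B(y_i,Kh)$. The points $y_0,\dots,y_{l-1}$ have consecutive distances $Kh$ and mutual distances at least $Kh$.

Round each $y_i$ to a nearest $z_i\in h\mathbb Z^d$. The balls $B_i=\bar B(z_i,(3+\sqrt d)h)$ are disjoint. If $B_i$ contains no point of $X$, then $B(y_i,h)$ misses $E$, and the path travels length at least $h$ there. It thus suffices that at least $l/3$ of the balls $B_i$ are empty.

In case (a), two consecutive balls cannot both be occupied if $\tau$ is small in terms of $\sigma$.

In case (b), there are at most $Ch^{-d}C^l$ possible sequences $(z_i)$. The densities $p_u$ are uniformly bounded. For a given sequence, the probability that at least half of its disjoint balls are occupied is therefore at most $2^l(CNh^d)^{l/2}\le2^l(C\tau^d)^{l/2}$. For small $\tau$, the union bound tends to zero. This proves the claim.

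**The invisible direction.** Suppose that the bound in the claim holds. Let $F$ be the convolution of $h^\alpha\Psi$ with a standard nonnegative mollifier of radius $h$. It is a block of level $j$, it is constant on $B(x,h)$ for each $x\in X$, and $\int F\ge ch^\alpha$.

For a large constant $\nu$, wavelets of level above $j+\nu$ whose support meets $X$ have coefficient zero in $F$. Truncating $F$ at that level thus preserves its zero gradient on $X$. The truncation changes $F$ by $O(h^r)=o(h^\alpha)$, and the dictionary has $O(N)$ elements. By (4), $X$ is $h^\alpha$-blind. Lemma 6 proves (a).

**Information in the sample locations.** In (b), use the same distribution of $\xi$ as in Lemma 6. Given the draws and their scores, $\xi$ has density proportional to $e^{-\tilde W}$ on the consistent affine space, where
$$\tilde W=W-\sum_{n=1}^N\log p_{u_\xi}(x_n).$$
Along $v$,
$$\partial_v^2\tilde W=\partial_v^2W+N\operatorname{Var}_{p_{u_\xi}}(u_v)\le\sum_{i=1}^Mw''(\xi_i)+N\eta^2.$$
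The right side has expectation at most $CN$, since $M\le CN$.

Repeat the integration by parts in Lemma 6 with $\tilde W$, outside the exceptional event of the union bound. Taking expectations gives $ch^{2\alpha}\le N\,\mathbb E(G-\hat G)^2$, which proves (b). ∎

## Appendix D: Proof of Corollary 4

The upper bounds follow from $\mathcal L\subset\mathcal P_1$.

When $\alpha=1$, every block has a bounded Hessian. Our perturbations also vanish near the mode of $p_0$. After scaling by a constant, the dictionaries of B.3 therefore produce only targets in $\mathcal L$. This settles $d\ne2$.

For $d=2$, the dictionary of B.5 has $O(\log N)$ levels. After division by $C\log N$ it produces only targets in $\mathcal L$. Lemma 6 then gives the randomized lower bound $cN^{-3/2}\log N$.

For the deterministic bound, we avoid this loss by using the following case of Whitney's extension theorem [18]. Let $E$ be closed, and suppose that $|u|\le A$ and $|u(x)-u(y)|\le A|x-y|^2$ on $E$. Then some $\tilde u\in C^1(\mathbb R^d)$ satisfies $\tilde u=u$ and $\nabla\tilde u=0$ on $E$, and has a $C_dA$-Lipschitz gradient.

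Run the algorithm on $p_0$. Add to its evaluation set a grid of $O(N)$ points with spacing $N^{-1/2}$ in $[-1,2]^2$. Apply Steps 1–3 of B.5 to the enlarged set to get $F$ and $u$. Let $E$ be the union of this set and the complement of $(-1,2)^2$, so that $\nabla u=0$ on $E$.

For $x,y\in E$, the field $\nabla u$ is within $C|x-y|$ of an affine map on the segment $[x,y]$, and it vanishes at both ends. Hence $|\nabla u|\le C|x-y|$ on the segment, and $|u(x)-u(y)|\le C|x-y|^2$. Let $\tilde u$ be the Whitney extension.

The difference $\tilde u-u$ vanishes to first order on $E$. Its gradient is $C\log N$-Lipschitz, because $u$ is a sum of $O(\log N)$ blocks. Every point is within $CN^{-1/2}$ of $E$. Together with (9), this gives
$$\|\tilde u-F\|_\infty\le CN^{-1}\log N=o(\varepsilon_N).$$

For a small constant $t>0$, the target $p_{t\tilde u}$ lies in $\mathcal L$ and gives the algorithm the same answers as $p_0$. By (4) and (7),
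$$G(t\tilde u)-G(0)\ge cN^{-1}\log^2N.$$
The algorithm errs by at least half of this amount on one of the two targets. ∎
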